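# Probable Allocations via Sequential Mechanisms: Deterministic Prediction Is All or Nothing

Claude

*Autonomous unpublished manuscript*

## Abstract

When the order of turns in a draft is drawn by lot, each agent receives each item with some probability. These probabilities are hard to compute exactly and easy to estimate by sampling. We ask what can be learned about them without sampling. We consider sincere agents and a uniformly random balanced, recursively balanced, strict alternation or balanced alternation policy, with any fixed number of turns per agent. This includes random serial dictatorship.

We prove that three statements are equivalent: (i) a deterministic polynomial-time algorithm always places 1% of the probability mass correctly; (ii) such an algorithm estimates every probability to any inverse-polynomial additive error; (iii) such an algorithm estimates the acceptance probability of any comparator circuit. Hence even (i) would derandomize additive approximate counting for Boolean formulas and show that NEXP has no polynomial-size formulas. When the multiplicities of agents and items are written in binary, predicting which type of agent receives a given item under random serial dictatorship is complete for promise-BPP.

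## 1 Introduction

Course seats, houses and new players are often distributed by *sequential allocation*. A *policy* lists whose turn it is at each step, and that agent takes her favourite remaining item. Aziz, Walsh and Xia [3] studied what happens when only the class of the policy is known. Four of their classes concern us:

- A *balanced* policy gives everyone equally many turns.
- A *recursively balanced* policy consists of rounds in which everyone picks once.
- A *strict alternation* policy repeats one order in all rounds.
- A *balanced alternation* policy reverses the order after each round.

They classified the complexity of deciding whether an outcome is possible or necessary. One of their motivations was that policies are drawn at random in practice, so the quantity of interest is the probability of an outcome. Possibility and necessity only test whether that probability is positive or equal to one. This paper is about the probabilities themselves.

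There are $n$ agents and $m=kn$ items. Each agent ranks the items strictly and picks sincerely. Let $p_{io}$ be the probability that agent $i$ receives item $o$ under a uniformly random policy from the class. For $k=1$ all four classes give *random serial dictatorship* (RSD).

A *prediction* is a nonnegative rational $n\times m$ matrix $\hat p$ whose rows sum to $k$. Its *overlap* is
$$\frac1m\sum_{i,o}\min(p_{io},\hat p_{io}).$$
For RSD this is one minus the average total variation distance between an agent's true and predicted lotteries.

**Example 1.** Two agents rank $b\succ c\succ d$ and a third ranks $c\succ b\succ d$. Under RSD the first two receive $(b,c,d)$ with probabilities $(\frac12,\frac16,\frac13)$, and the third with probabilities $(0,\frac23,\frac13)$. The uniform prediction has overlap $7/9$.

We study three problems.

1. **ProbableItem.** We are given an item $o$ and a set $S$ of agents with identical preferences. The probability that $o$ goes to a member of $S$ is promised to be at least $2/3$ or at most $1/3$. Decide which.
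2. **ItemProbability.** Given $i$, $o$, and $1/\delta$ in unary, output a number within $\delta$ of $p_{io}$.
3. **$\varepsilon$-Prediction.** Output a prediction with overlap at least $\varepsilon$.

We compare them with a problem about circuits. A *comparator circuit* has wires, each initialized with a constant or a literal. A variable may label many wires. Each gate replaces the values $(x,y)$ of two wires by $(x\wedge y,\,x\vee y)$, and one wire is the output. The size is the number of wires plus gates.

Let $\mu(C)$ be the probability that $C$ accepts a uniformly random input. We say that $C$ has *answer* 1 if $\mu(C)\ge 2/3$, and answer 0 if $\mu(C)\le1/3$. **ComparatorGap** asks for the answer of a comparator circuit that is promised to have one.

**Contributions.** Our main result is that a very rough deterministic prediction is as hard as an accurate one.

**Theorem 1.** *Fix $k\ge1$, a rational $\varepsilon\in(0,1)$, and one of the four policy classes. If one of ProbableItem, ItemProbability, $\varepsilon$-Prediction and ComparatorGap has a deterministic polynomial-time algorithm, then all four do.*

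In the *binary encoding*, identical items are grouped into courses. The input gives, in binary, the size of each course and the number of agents with each ranking that occurs. In ProbableItem, $o$ is then a course of size one and $S$ consists of the agents with a given ranking.

**Theorem 2.** *In the binary encoding, ProbableItem for RSD is complete for promise-BPP under deterministic polynomial-time many-one reductions.*

So this problem has a deterministic polynomial-time algorithm if and only if promise-BPP equals promise-P.

| Task | Status |
|---|---|
| Decide whether $p_{io}>0$ | NP-complete already for RSD [20] |
| Compute $p_{io}$ exactly | #P-hard already for RSD [1, 20] |
| Problems 1–3, with randomness | polynomial time, by sampling |
| Problems 1–3, deterministically | equivalent to ComparatorGap (Thm. 1) |
| Problem 1 for RSD, binary encoding | promise-BPP-complete (Thm. 2) |

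*Table 1. The complexity of allocation probabilities.*

The reductions cannot control the order, so they must work for almost all orders. They use large groups of identical agents. Fluctuations in the progress of some groups supply random bits, and other groups compute with these bits (Lemma 5). A second construction makes the result of the computation determine the items of almost every agent (Lemma 6).

**Related Work.** Aziz, Brandt and Brill [1] and Saban and Sethuraman [20] proved that RSD probabilities are #P-hard. The NP-hardness results of [3, 20] also exclude multiplicative approximation unless P = NP. These results say nothing about additive error, which sampling achieves. Caragiannis and Homrighausen [9] analyse sampling for the expected welfare of RSD, and Aziz and Mestre [2] give exact parameterized algorithms. We know of no earlier hardness result for deterministic estimation of RSD probabilities to inverse-polynomial additive error.

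Che and Kojima [10] showed that RSD approaches the eating procedure of Bogomolnaia and Moulin [6] when a fixed set of objects is replicated. Vijaykumar [22] proved concentration of the times at which objects run out. Lemma 2 is an elementary estimate of the same kind.

The connection between greedy matching in a *given* order and comparator circuits is known [11, 17], and Theorem 3 adapts it. We also borrow Berkowitz's removal of negations [5], the pruning method of Cai and Hemachandra [8], and rounding on shifted grids as in Saks and Zhou [21]. Our comparator gadget uses a fact from physics: two bodies can almost exchange temperatures if they are brought into contact piece by piece [18].

## 2 Outcomes of Sequential Allocation in Random Order

Our constructions are *markets*. The agents are partitioned into *streams*, and each stream has a *list* of items, called *seats*. A *course* is a block of seats. It is *private* if only one stream lists it.

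In the *open run* of a market, agents arrive at independent uniform times in $[0,1]$. Each takes the first free seat on her list, or nothing if there is none.

**Remark 1.** A market with at most as many seats as agents defines an RSD instance. Add filler items until items and agents are equally many. Each stream ranks its list first, the filler next, and everything else last. Suppose that the open run fills every seat. Then the agents who take nothing are exactly as many as the filler items. So serial dictatorship in order of arrival assigns every seat as the open run does.

We use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality in Massart's form [16]. The empirical distribution function of $N$ independent uniform points deviates from the true one by more than $x$ with probability at most $2e^{-2Nx^2}$. Let $N_i(J)$ count the arrivals of stream $i$ during an interval $J$.

**Lemma 1.** *Let stream $i$ have $M$ agents, and let $W\subseteq[0,1]$ be an interval with $M|W|\ge3\Lambda$. Except with probability $4e^{-\Lambda}$, every interval $J\subseteq W$ satisfies*
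$$\big|N_i(J)-M|J|\big|\le4\sqrt{M|W|\Lambda}.$$

*Proof.* Put $K=N_i(W)$. By Chernoff's bound, $|K-M|W||\le\sqrt{3M|W|\Lambda}$ except with probability $2e^{-\Lambda}$, and then $K\le2M|W|$. Given $K$, DKW shows that $|N_i(J)-K|J|/|W||\le\sqrt{2K\Lambda}$ for all $J$, except with probability $2e^{-\Lambda}$. Add the two bounds. ∎

Now consider $F$ streams of $M$ agents each, and a sequence of courses. Each stream lists some of these courses, in the order of the sequence, and nobody else lists them. We process the courses one by one. The *clock* $T_i$ is the time at which everything processed so far on the list of stream $i$ has become full.

Suppose that the next course has $Mq$ seats and is listed by the streams in $S$. An agent of stream $i\in S$ reaches it exactly when she arrives after $T_i$. So the course fills at time
$$\theta=\min\Big\{t:\sum_{i\in S}N_i\big((T_i,t]\big)\ge Mq\Big\},$$
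and $T_i$ becomes $\max(T_i,\theta)$ for each $i\in S$. The *fluid step* $\Phi$ is the same update with $\theta$ defined by
$$\sum_{i\in S}(\theta-T_i)_+=q .$$

**Lemma 2.**

*(a) Fluid steps are monotone, and they are nonexpansive in both $\ell_\infty$ and $\ell_1$.*

*(b) Suppose that $|N_i(J)-M|J||\le M\rho$ for all $F$ streams and all intervals $J\subseteq W$. Consider $c$ consecutive courses, with actual and fluid clocks starting within $e$ of each other. Suppose that the fluid clocks stay in $W$, at distance more than $e+2Fc\rho$ from its ends. Then all $c$ courses fill, and the final actual and fluid clocks are within $e+2Fc\rho$.*

*Proof.* (a) The fluid fill time is nondecreasing in each $T_i$. Adding a constant to all clocks adds that constant to it. This gives monotonicity and the $\ell_\infty$ bound. For $\ell_1$ we argue as Crandall and Tartar [12] do. Monotonicity gives, coordinatewise,
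$$|\Phi T-\Phi T'|\le2\Phi(\max(T,T'))-\Phi T-\Phi T'.$$
Since $\Phi$ raises the sum of the clocks by exactly $q$, the right side sums to $\|T-T'\|_1$.

(b) Consider one course. Let $\theta^*$ be the fluid fill time computed from the *actual* clocks. By induction and (a), these clocks and $\theta^*\pm2F\rho$ lie in $W$. By time $\theta^*+2F\rho$, at least $M(q+2F\rho)-FM\rho>Mq$ agents have reached the course. By time $\theta^*-2F\rho$, their number is either zero or at most $M(q-2F\rho)+FM\rho<Mq$. So the actual fill time is within $2F\rho$ of $\theta^*$. By (a), each course adds at most $2F\rho$ to the error. ∎

## 3 General Complexity Results

In Sections 3 to 6, "circuit" means comparator circuit. A circuit is *monotone* if it has no negative literals.

**Lemma 3.** *The negation of a circuit has a circuit of the same size. Any unweighted threshold of $g$ circuits, including their AND and their OR, has a circuit whose size exceeds their total size by $O(g^2)$.*

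*Proof.* For negation, negate all labels and exchange the two outputs of every gate. For a threshold, place the circuits side by side and apply a sorting network to their outputs. ∎

In particular, every Boolean formula has a circuit of linear size. Since clocks evolve monotonically, we need to remove negations. We also need to tolerate slightly biased bits.

**Lemma 4.** *Given a circuit $C$ of size $s$ and an integer $\lambda\ge1$, one can construct in time $\mathrm{poly}(s,\lambda)$ a monotone circuit $D$ and a number $\kappa\ge1/\mathrm{poly}(s)$ with the following property. Suppose that $C$ has answer $b$, and that the variables of $D$ are independent, each equal to 1 with probability within $\kappa$ of $1/2$. Then $\Pr[D\ne b]\le e^{-\lambda}$.*

*Proof.* Put $\ell=24s^2$, and regard the variables of $C$ as the first bits of $x\in\{0,1\}^\ell$. If $x$ has weight $|x|=\ell/2$, then $\neg x_i$ holds exactly when at least $\ell/2$ of the other bits are 1. Replace each negative literal by this threshold to obtain a monotone circuit $C'$. Define
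$$C''=[\,|x|>\ell/2\,]\vee\big([\,|x|\ge\ell/2\,]\wedge C'\big).$$
Then $\mu(C'')=\frac12+\alpha(\mu'-\frac12)$. Here $\alpha\ge1/(\ell+1)$ is the probability that $|x|=\ell/2$, and $\mu'$ is the acceptance probability of $C$ given this event.

Sampling at most $s$ of $\ell$ positions with and without replacement differ by at most $s^2/(2\ell)=1/48$ in total variation. Hence $|\mu'-\mu(C)|\le1/48$, and $C''$ outputs $b$ with probability at least $\frac12+\frac1{8\ell}$.

Put $\kappa=1/(16\ell^2)$. With biased bits this probability is still at least $\frac12+\frac1{16\ell}$. Let $D$ be the majority of $128\ell^2\lambda+1$ copies of $C''$ on disjoint variables, and apply Hoeffding's inequality. ∎

**Theorem 3.** *If ComparatorGap has a deterministic polynomial-time algorithm, then so do Problems 1–3 for all four classes, even when $k$ is part of the input.*

*Proof.* First, we can estimate $\mu(C)$ for any circuit. For each $j\le\lceil1/\delta\rceil$, form the circuit that accepts if at least a fraction $j\delta$ of $O(\delta^{-2})$ independent copies of $C$ accept. It has answer 1 if $\mu(C)\ge(j+1)\delta$ and answer 0 if $\mu(C)\le(j-1)\delta$. The largest $j$ accepted by the algorithm satisfies $|j\delta-\mu(C)|\le2\delta$.

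Next, we generate the policy by sorting the $m$ turns, using random keys of $O(\log(m/\delta))$ bits.

- For balanced policies, each turn has its own key.
- For recursively balanced policies, sort by round and then by the turn's key.
- For the alternation classes, sort by round and then by a key belonging to the agent. For balanced alternation, reverse the comparison in even rounds.

Two independent keys coincide somewhere with probability at most $\delta$, and we break such ties by index. Each comparison has a formula of size $\mathrm{poly}(m/\delta)$. By Lemma 3, the statement "step $t$ belongs to agent $i$" has a circuit of polynomial size.

Give each item a wire, initially 0, recording whether it has been taken. For each step $t$ and agent $i$, compute that statement on a fresh *token* wire. Compare the token with the item wires in $i$'s order of preference, sending the AND to the token and the OR to the item. A token of value 0 changes nothing. A token of value 1 marks the first free item and becomes 0. Thus "$o$ has been taken after step $t$" has a circuit of polynomial size.

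Agent $i$ receives $o$ exactly when $o$ changes from free to taken at one of her steps. By Lemma 3 this event also has a circuit of polynomial size. Rescaling $\delta$ solves ItemProbability, and summing estimates solves ProbableItem.

For $\varepsilon$-Prediction, compute nonnegative underestimates of all entries with error at most $(1-\varepsilon)/m$. Then raise entries arbitrarily until each row sums to $k$. ∎

The same circuits estimate the probability that an agent receives a given set or subset, or that a given assignment occurs. These are the other events considered in [3].

## 4 Serial Dictatorships

We prove hardness for RSD first. To prepare for the other classes, fix $k$ and call an instance *$k$-divisible* if the number of agents with each ranking is a multiple of $k$. All stream sizes below are multiples of $k$.

The first construction turns the answer of a circuit into a time. We call it a *switch*. A stream *overflows* when one of its agents first finds every seat on her list taken.

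**Lemma 5.** *Fix $a\in(0,1/2)$. There is an integer-valued polynomial $Z=Z(s,\lambda)$ with the following property. Given a circuit $C$ of size at most $s$, an integer $\lambda\ge1$ and a rational $t\in[a,1-a]$, one can construct a market with at most $Z$ agents and a distinguished stream, in time polynomial in $s$, $\lambda$ and the length of $t$. If $C$ has answer $b$, then with probability at least $1-e^{-\lambda}$ the open run fills every seat and:*

- *if $b=0$, the distinguished stream overflows before time $t-1/Z$;*
- *if $b=1$, it has not overflowed by time $t+1/Z$.*

*Proof.* Take $D$ and $\kappa$ from Lemma 4 with parameter $\lambda+2$. Let $s_1$ be the size of $D$, and put $R=128s_1^2$. Let $F$ be $R$ times the number of wires of $D$, and let $G$ be $R^2$ times its number of gates.

Let $Q$ be a sufficiently large multiple of $2k(G+2)$. Every lower bound that we impose on $Q$ is polynomial in $s$ and $\lambda$. Put
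$$M=Q^6,\qquad w=Q^{-4},\qquad \Delta=\frac{w}{2(G+2)},\qquad \rho=Q^{-9/2}.$$
Then $M\Delta$ is an integer. A course of *length* $j$ has $jM\Delta$ seats. Choose a multiple $t_0$ of $1/M$ within $1/M$ of $t-(G+\frac32)\Delta$. Put $W=[t_0-w,t_0+w]$, which lies in $[a/2,1-a/2]$ for large $Q$.

**Agents:** Each wire has $R$ *working* streams, and each variable has one *coin* stream. These streams have $M$ agents each. There is also a *ballast* stream of $M^2$ agents.

**Items and preferences:** Courses are appended to the lists in the following order.

1. The working streams and the ballast share a *start* course of $(FM+M^2)t_0$ seats. Each coin stream has a private course of $Mt_0$ seats.
2. Each working stream of a wire labelled by a variable has an *input* course of length 1, shared only with that variable's coin stream. For a wire labelled 1, the input course is private. For a wire labelled 0, there is none.
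3. Take the gates in order. For a gate, let $X_1,\dots,X_R$ be the streams of the wire receiving the AND, and $Y_1,\dots,Y_R$ those of the wire receiving the OR. For all pairs $(\alpha,\beta)$ in lexicographic order, perform a *contact*: every working stream except $X_\alpha$ gets a private course of length 1, and then $X_\alpha$ and $Y_\beta$ share a course of length 1.
4. The $R$ streams of the output wire share a course of length $R$. One of them is the distinguished stream.

We first analyse steps 3 and 4 in the fluid model. After $j$ contacts, a working stream has *value* $x$ if its clock is $t_0+(j+x)\Delta$.

**Claim 1.** *Suppose that the values before step 3 represent a Boolean input to $D$. Then the average value of the output streams after step 3 is within $1/8$ of the output of $D$.*

Consider a contact between values $x,y\in[0,1]$. In units of $\Delta$, the two streams reach their shared course at $x$ and $y+1$. If $x\le y$, the first fills it alone and both values are unchanged. If $x>y$, both leave it at $(x+y)/2+1$, so both values become $(x+y)/2$. All other values are unchanged.

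A gate therefore acts exactly on the inputs $(0,0)$, $(0,1)$ and $(1,1)$. For the input $(1,0)$, let $f(\alpha,\beta)$ be the probability that a fair coin shows $\beta$ heads before $\alpha$ tails. For $\alpha,\beta\ge1$ we have $f(\alpha,0)=1$, $f(0,\beta)=0$, and
$$f(\alpha,\beta-1)\ge f(\alpha-1,\beta),\qquad f(\alpha,\beta)=\tfrac12\big(f(\alpha,\beta-1)+f(\alpha-1,\beta)\big).$$
By induction, contact $(\alpha,\beta)$ leaves both streams with value $f(\alpha,\beta)$.

Let $\xi$ be the number of tails before the $R$-th head. It has mean $R$ and variance $2R$. The total value left on $X_1,\dots,X_R$ is
$$\sum_{\alpha=1}^Rf(\alpha,R)=\mathbb E(R-\xi)_+=\tfrac12\mathbb E|\xi-R|\le\tfrac12\sqrt{2R}.$$
Contacts preserve the total value, so the streams $Y_\beta$ fall short of 1 by the same total.

Each gate thus has $\ell_1$ error at most $\sqrt{2R}$ on Boolean inputs. By Lemma 2(a), these errors at most add up. Their sum is at most $s_1\sqrt{2R}=R/8$, which proves Claim 1.

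We turn to the random run. Call a coin *early* if its stream has at least $Mt_0+FM\Delta$ arrivals by time $t_0-w$. Call it *late* if its stream has fewer than $Mt_0$ arrivals by time $t_0+w$. Define Boolean inputs $x^-\le x^+$ as follows: $x^-$ indicates the late coins, and $x^+$ indicates the coins that are not early.

**Claim 2.** *With probability at least $1-2e^{-\lambda-2}$ we have $D(x^-)=D(x^+)=b$.*

Both arrival counts are binomial with standard deviation $\Theta(Q^3)$. Both thresholds are within $(F+1)Q^2$ of the respective mean. By the Berry–Esseen theorem, a coin is early with probability $\frac12\pm O(F/Q)$, and likewise late. The constants depend only on $a$. Different coins are independent. So for large $Q$, Lemma 4 applies to each of $x^-$ and $x^+$. This proves Claim 2.

By Lemma 1 with $\Lambda=Q/32$, all working streams satisfy $|N_i(J)-M|J||\le M\rho$ for all $J\subseteq W$, except with probability $4Fe^{-Q/32}$. By DKW, the start course fills within $\rho$ of $t_0$, except with probability $2e^{-2Q^3}$. For large $Q$, these events and that of Claim 2 hold together with probability at least $1-e^{-\lambda}$. Assume that they do.

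An early coin fills all its input courses by the start of $W$, so these courses delay nobody. A late coin takes no input seat until $W$ has ended. Each of its working streams then fills its own input course, in time $\Delta\pm2\rho$. With any other coin, the delay lies between $0$ and $\Delta+2\rho$.

Hence, after step 2, the working clocks are within $3\rho$ of a fluid state whose values lie between those representing $x^-$ and $x^+$. Run the fluid model from this state. By monotonicity and Claim 1, the average output value $\bar x$ is within $1/8$ of $b$. Step 4 moves every output clock to $t_0+(G+1+\bar x)\Delta$. All fluid clocks stay in $[t_0,t_0+w/2]$.

Steps 3 and 4 use $c=FG+1$ courses. Since $\rho/\Delta=2(G+2)/\sqrt Q$, we may require
$$5\rho+2Fc\rho+1/M<\Delta/8 .$$
By Lemma 2(b), all these courses fill, and the final clock of the distinguished stream is within $3\rho+2Fc\rho$ of its fluid value. The next agent of that stream arrives within a further $2\rho$. So the stream overflows at distance less than $\Delta/4$ from $t+(b-\frac12)\Delta$.

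The courses of step 1 always fill. It remains to choose a polynomial $Z$ that bounds both $4/\Delta$ and the number of agents. ∎

**Theorem 4.** *ComparatorGap reduces in polynomial time to ProbableItem for RSD on $k$-divisible instances.*

*Proof.* Given $C$, build the switch for $\neg C$ with $t=1/2$ and $\lambda=3$. Append a new item $o$ to the list of the distinguished stream $S$. Add a rival stream of $M'=2M\lambda Z^2$ agents, which lists a private course of $M'/2-1$ seats and then $o$.

By DKW, the rival first reaches $o$ within $1/Z$ of time $1/2$, except with probability $2e^{-\lambda}$. So with probability at least $1-3e^{-\lambda}>2/3$, all seats fill and $S$ receives $o$ exactly when $C$ has answer 1. Apply Remark 1. ∎

A switch decides the owner of one item. We now use switches to decide the owners of almost all items. The idea is a grid of courses that can be divided among the streams in $V$ disjoint ways. The boundary of the grid determines which way occurs.

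**Lemma 6.** *Suppose that $\varepsilon$-Prediction for $k$-divisible RSD instances has a deterministic polynomial-time algorithm. Given circuits $D_1,\dots,D_V$, one can then compute, deterministically in polynomial time, weights $\omega_1,\dots,\omega_V\ge0$ of sum at most 1 with the following property. If $\mu(D_u)\ge2/3$ and $\mu(D_v)\le1/(3V)$ for all $v\ne u$, then $\omega_u\ge\varepsilon/2$.*

*Proof.* Put $B=\lceil14/\varepsilon\rceil$ and $a=1/(2B)$. Let $s$ bound the size of the OR of any subset of the circuits. Take $Z=Z(s,\lambda)$ from Lemma 5, where $\lambda$ is chosen below, and put
$$L=12BVZ,\qquad E=L^2/B,\qquad U=L^2+5E,\qquad d=8kU\lambda .$$

**Agents:** There are $L$ *main* streams of $Ud$ agents each, together with the switches described below.

**Items and preferences:** Main stream $j\in\{1,\dots,L\}$ lists, in order:

1. a private course of $2Ed$ seats;
2. its own $4VL$ *delay* courses;
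3. for each *stage* $h=1,\dots,L^2$, the *grid* courses named $(j-v,\;h-2v^2)$ for $v=1,\dots,V$.

Delay and grid courses have $d$ seats each. Grid courses with the same name are the same course.

For each *state* $u\in\{1,\dots,V\}$ we define an intended outcome. The first $4uj$ delay courses of stream $j$ are *removed*, and stream $j$ owns the others. The grid course $(y,z)$ is owned by stream $y+u$ at stage $z+2u^2$, provided that this stream and this stage exist. Otherwise it is removed. Thus at each stage, a main stream owns exactly the course with $v=u$.

The *boundary* consists of all delay courses and those grid courses that are removed in some state. Every grid course has $1-V\le y\le L-1$ and $1-2V^2\le z\le L^2-2$. It is never removed if $0\le y\le L-V$ and $-1\le z\le L^2-2V^2$. So the number of boundary courses is at most
$$4VL^2+2V(L^2+2V^2)+4V^2(L+V)\le12VL^2 .$$

Each seat of each boundary course gets its own switch, and is appended to the list of that switch's distinguished stream. The circuit of the switch is the OR of the $D_v$ over the states $v$ in which the course is *not* removed. Its time is $t=(2E+z)/U$, where we put $z=0$ for delay courses. These times lie in $[a,1-a]$.

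The construction does not depend on $u$. Now assume that the hypothesis on the circuits holds for $u$. Then a switch has answer 0 if its course is removed in state $u$, and answer 1 otherwise.

From here on, measure time in units of $1/U$. Consider the event that all switches behave as in Lemma 5 and that, for all $\nu$, the $\nu$-th agent of each main stream arrives within $1/4$ of time $\nu/d$. An appended seat does not affect the other seats of its switch. By Lemma 5 and DKW, the event fails with probability at most
$$(12VL^2d+2L)\,e^{-\lambda}.$$
The first factor is polynomial in $s$, $V$ and $\lambda$. So we can choose $\lambda=O(\log(sV+1))$ to make this at most $1/B$.

**Claim 3.** *On this event every seat fills, and each main stream receives exactly its private course and the courses it owns in state $u$.*

Designate the agents of a main stream, in order of arrival, for its intended seats in list order. Put
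$$\sigma(j,h)=2E+4VL-4uj+h-1.$$
The agents designated for stage $h$ of stream $j$ arrive between $\sigma(j,h)-\frac14$ and $\sigma(j,h)+\frac54$. Surplus agents arrive later than $\sigma(j,L^2)$.

We show by induction on arrival time that each designated agent takes her seat and each surplus agent takes nothing. The induction rests on three facts.

*Removed courses are full in time.* We have $U/Z\ge12VL$. So the switches fill a removed course before time $2E+z-12VL$. An agent who must pass over that course arrives after time $2E+z-1$.

*Switches do not take owned seats.* They request no seat of an owned course by time $2E+z+12VL$. The agents designated for that course have arrived by time $2E+z+4VL+2V^2+1$, which is earlier.

*Courses owned by other streams are full in time.* Suppose that $(y,z)$ is owned by stream $y+u$ and also listed by stream $y+v$, where $v\ne u$. Then
$$\sigma(y+v,\,z+2v^2)-\sigma(y+u,\,z+2u^2)=2(v-u)^2\ge2 .$$
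So all agents designated for this course arrive before any agent of stream $y+v$ must pass over it.

By these facts and the induction hypothesis, an arriving agent finds her designated seat free and all earlier seats of her list taken. A surplus agent finds her whole list taken. This proves Claim 3.

Complete the market to an RSD instance with $n$ agents as in Remark 1, and compute a prediction $\hat p$. If there are more seats than agents, return zero weights instead. By Claim 3, this cannot happen under the hypothesis.

Let $P_v$ be the set of pairs $(i,o)$ such that, for some $j$, agent $i$ is in main stream $j$ and $o$ is a seat of a grid course with first coordinate $j-v$. The sets $P_v$ are disjoint. Define
$$\omega_v=\frac1n\sum_{(i,o)\in P_v}\hat p_{io}.$$
These weights sum to at most 1. The number of agents satisfies
$$n\le LUd+12VL^2dZ=L^3d\,(1+6/B).$$
On the event above, $L^3d$ agents receive a seat according to $P_u$. Hence $p$ has mass at least $(1-7/B)n$ on $P_u$, and at most $\varepsilon n/2$ outside it. The overlap is therefore at most $\omega_u+\varepsilon/2$, and so $\omega_u\ge\varepsilon/2$. ∎

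The weights need not single out $u$, but they give a short list of candidates. In the next lemma it is essential that the length of the list does not depend on $g$. Distances are in $\ell_\infty$.

**Lemma 7.** *Make the assumption of Lemma 6, fix $g$, and put $K=\lceil4/\varepsilon\rceil$. Given circuits $C_1,\dots,C_g$ and $1/\eta$ in unary, one can compute, deterministically in polynomial time, at most $K$ vectors, one of which is within $3\eta$ of $\boldsymbol\mu=(\mu(C_1),\dots,\mu(C_g))$.*

*Proof.* For each shift $j=0,\dots,2g-1$, cut every axis at the points of $\eta\mathbb Z+j\eta/(2g)$. This gives $V\le(1/\eta+2)^g$ half-open cubes that meet $[0,1]^g$.

Call a shift *good* if every coordinate of $\boldsymbol\mu$ is at distance at least $\eta/(4g)$ from every cut. Each coordinate spoils at most one shift, so at least half of the shifts are good.

For each cube $v$, let $D_v$ evaluate every $C_i$ on polynomially many independent inputs, and accept if the vector of empirical frequencies lies in $v$. By Lemma 3 this is a circuit of polynomial size. For a good shift, Hoeffding's inequality shows that the hypothesis of Lemma 6 holds, with $u$ the cube containing $\boldsymbol\mu$.

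Place the weights from Lemma 6 on the centres of the cubes, and average over the shifts. The total weight is at most 1, and weight at least $\varepsilon/4$ lies within $\eta/2$ of $\boldsymbol\mu$.

Call a centre *heavy* if weight at least $\varepsilon/4$ lies within $\eta$ of it. Some heavy centre is within $\eta/2$ of $\boldsymbol\mu$. Output a maximal set of heavy centres with pairwise distances greater than $2\eta$. Their $\eta$-balls are disjoint, so there are at most $K$ of them. By maximality, one is within $3\eta$ of $\boldsymbol\mu$. ∎

**Theorem 5.** *Suppose that, for some fixed $\varepsilon>0$, $\varepsilon$-Prediction for $k$-divisible RSD instances has a deterministic polynomial-time algorithm. Then so does ComparatorGap.*

*Proof.* Let $C$ have $r$ variables. Put $\eta=1/(100(r+1))$ and $\gamma_j=\frac13-6\eta-12j\eta$. Then $\gamma_j>12\eta$ for all $j\le r$.

At level $j$ we maintain a family $\mathcal F_j$ of at most $K^2$ circuits, each obtained from $C$ by fixing its first $j$ variables. We also maintain at most $K$ vectors indexed by $\mathcal F_j$, each labelled 0 or 1. They satisfy two conditions:

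1. Some vector labelled with the answer of $C$ is within $3\eta$ of the true acceptance probabilities.
2. Any two vectors with different labels are at distance at least $\gamma_j$.

If only one label occurs at some level, we output it.

For level 0, apply Lemma 7 to $C$. Label values of at least $\frac23-3\eta$ with 1, label values of at most $\frac13+3\eta$ with 0, and discard the rest.

To advance a level, fix the next variable both ways in each $D\in\mathcal F_j$, obtaining $D^0$ and $D^1$. Apply Lemma 7 to these circuits, of which there are at most $2K^2$. For a new vector $z$, put
$$\bar z(D)=\tfrac12\big(z(D^0)+z(D^1)\big).$$
Keep $z$ if $\bar z$ is within $6\eta$ of an old vector, and give it that vector's label. The label is unique because $\gamma_j>12\eta$. Since $\mu(D)=\frac12(\mu(D^0)+\mu(D^1))$, the accurate new vector is kept and receives the correct label.

If $z$ and $z'$ have different labels, then $\bar z$ and $\bar z'$ differ by at least $\gamma_j-12\eta=\gamma_{j+1}$ on some $D$. So $z$ and $z'$ differ by at least $\gamma_{j+1}$ on $D^0$ or on $D^1$. Put one such circuit into $\mathcal F_{j+1}$ for each such pair, and restrict the vectors to $\mathcal F_{j+1}$. Both conditions are preserved.

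At level $r$ the circuits have no variables, so we evaluate them. We output the label of any vector within $3\eta$ of the true values. Such a vector exists by the first condition, and its label is correct by the second. As $K$ is a constant, the procedure takes polynomial time. ∎

## 5 Balanced Policies

**Theorem 6.** *Theorems 4 and 5 hold for uniformly random balanced policies with any fixed $k$.*

*Proof.* In a $k$-divisible RSD instance, merge the agents of each stream in groups of $k$. A uniformly random order of the original agents induces a uniformly random balanced policy on the merged agents, and the same items are picked at every step. This preserves the probability in ProbableItem.

The row of a merged agent is $k$ times the row of each of her members. Given a prediction for the merged instance, assign to each member $1/k$ of the predicted row. This gives an RSD prediction with the same overlap. ∎

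**Remark 2.** In Theorem 4 all stream sizes are multiples of $M$, and $|S|=M$. If $k$ is part of the input, we may merge in groups of $M$. So for balanced policies with unrestricted $k$, ProbableItem is as hard as ComparatorGap even when $S$ is a single agent.

## 6 Recursively Balanced and Alternation Policies

**Theorem 7.** *Theorems 4 and 5 hold for uniformly random recursively balanced, strict alternation and balanced alternation policies with any fixed $k$.*

*Proof.* Take an RSD instance and make $k$ copies of its set of items. Every agent ranks the first copy above the second, and so on, using her original ranking within each copy. Then round $j$ allocates copy $j$.

In each of the three classes, the order within any one round is uniformly distributed. So the probability matrix consists of $k$ copies of the RSD matrix. For ProbableItem, ask about the first copy of $o$. Given a prediction, average its $k$ blocks. The result is an RSD prediction, and its overlap is no smaller because $x\mapsto\min(p_{io},x)$ is concave. ∎

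Theorems 3, 6 and 7 together prove Theorem 1.

We combine it with two known results. First, suppose that a deterministic polynomial-time algorithm distinguishes unsatisfiable Boolean formulas from those satisfied by at least half of all assignments. Then NEXP has no polynomial-size formulas; this is a special case of [19], which builds on [4, 23]. Second, if some language in $\mathrm{DTIME}(2^{O(n)})$ requires Boolean circuits of size $2^{\Omega(n)}$ for all large $n$, then promise-BPP equals promise-P [15].

**Corollary 1.** *Fix $k$, $\varepsilon\in(0,1)$ and one of the four classes. A deterministic polynomial-time algorithm for $\varepsilon$-Prediction would estimate the acceptance probability of Boolean formulas to inverse-polynomial additive error, and would imply that NEXP has no polynomial-size formulas. Conversely, such an algorithm exists under the hypothesis of [15].*

## 7 Conclusions

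For the four balanced policy classes, locating a fixed positive fraction of the probability mass without randomness is as hard as estimating all of it. Both tasks are equivalent to derandomizing comparator circuits. In particular, suppose that some polynomial-time computable assignment rule, or some efficiently constructed list of orders, always had 1% overlap with RSD. This would prove a formula lower bound that is, to our knowledge, open.

These are barriers to derandomization, and the problems remain easy for randomized algorithms. We obtain all of promise-BPP only in the binary encoding. We also have not settled whether a single entry $p_{io}$ of RSD can be estimated deterministically to *constant* additive error. For single entries, our hardness result needs inverse-polynomial error. Finally, we assumed sincere picking throughout; see [14] for the complexity of strategic play.

## Appendix: Proof of Theorem 2

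**Membership.** We simulate RSD on *batches* of consecutive agents. A batch is represented by its number of agents of each type, and the first batch contains everyone.

Suppose that every member of the batch can receive her favourite among the currently available courses without exceeding any remaining capacity. Then the order within the batch is irrelevant, and we make these assignments. Otherwise, split the batch by an independent fair coin for each agent, and process the two parts in turn. This reveals the next binary digit of the arrival times, so the simulation is exact.

A batch is split only if some course fills while it is processed. Hence the number of splits at each depth is at most the number of courses. With probability at least $0.99$, all arrival times differ within their first $2\lceil\log_2n\rceil+7$ digits, which bounds the depth.

A split needs one sample from $\mathrm{Bin}(N,1/2)$ per type, with $N\le n$. Such a sample can be drawn in expected time polynomial in $\log N$ [7, 13]. We stop the simulation after a polynomial number of steps, chosen so that it finishes with probability at least $0.9$. Repetition and a majority vote put ProbableItem in promise-BPP.

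**Hardness.** Deciding the answer of a general Boolean circuit, under the same promise, is complete for promise-BPP. After negations are pushed to the inputs, the proof of Lemma 4 applies to such circuits. It gives a monotone circuit $D$ with AND and OR gates of fan-in two. By inserting gates $x\wedge x$, arrange the gates in layers $0,\dots,g-1$, so that layer 0 reads the inputs and every other layer reads the previous one.

We modify the switch of Lemma 5. Each gate has two working streams, called its *ports*. The output gate feeds one further port in layer $g$, which is the distinguished stream. Let $F$ be the number of ports. Define $M$, $w$ and $\rho$ from $Q$ as before, and put
$$\Delta_j=\frac{w}{8(4F)^j},\qquad t_{j+1}=t_j+2\Delta_j .$$
Take $Q$ to be a multiple of $32(4F)^g$, so that all course sizes below are integers. Choose the multiple $t_0$ of $1/M$ so that $t_g+\Delta_g/2$ is within $1/M$ of $1/2$.

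A port in layer $j$ represents the bit $x$ by the clock $t_j+x\Delta_j$. Use step 1 of the switch for all ports. Use step 2, with $\Delta=\Delta_0$, for the ports of layer 0.

Now take the layers in order. For a gate in layer $j$, put $h=1/4$ if it is an OR and $h=3/4$ if it is an AND. Its two ports share a course of $2M\Delta_j$ seats. If they represent $x$ and $y$, both fluid clocks become
$$t_j+\Big(1+\frac{x+y}2\Big)\Delta_j .$$
Each port fed by the gate then gets three courses:

1. a private course that moves its fluid clock from $t_0$ to $t_j+(1+h)\Delta_j$;
2. a course of $M\Delta_{j+1}$ seats, shared with the first port of the gate;
3. a private course of $(1-h)M\Delta_j$ seats.

If the gate is false, its first port is ahead of the fed ports by at least $\Delta_j/4=F\Delta_{j+1}$. It fills all the shared courses by the time they arrive, so they end at $t_{j+1}$. If the gate is true, its first port is behind by at least $\Delta_j/4$. Each fed port then fills its shared course alone and ends at $t_{j+1}+\Delta_{j+1}$.

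So the fluid model evaluates $D$ exactly on Boolean inputs, and all clocks stay in $[t_0,t_0+w/2]$. Claim 2 and the comparison with $x^-$ and $x^+$ apply unchanged.

Let $c$ be the number of courses, which is polynomial. Choose $Q$ large enough for the probability estimates of Lemma 5, and so that
$$5\rho+2Fc\rho+1/M<\Delta_g/8 .$$
Such a $Q$ has polynomially many bits. Lemma 2(b) now gives the conclusion of Lemma 5 for $t=1/2$, with an integer $Z$ of polynomially many bits.

Apply this construction to the negation of the given circuit, and add the item $o$ and the rival stream as in Theorem 4. The resulting instance has polynomially many rankings and courses, and every multiplicity has polynomially many bits. This completes the reduction. ∎
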